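\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\BID}{\textup{BID}}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Pred}{Pred}
\newcommand{\opt}{\mathrm{opt}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Instance-Optimality Ratio of Bidirectional Dijkstra's\\
Algorithm on Individual Simple Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, the instance-optimality
ratio of corrected bidirectional Dijkstra on every undirected simple graph
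with positive real weights. The setting is the standard adjacency-list
model, with a known vertex set, degree queries, fixed list orders, and
randomized competitors. If the algorithm reads $S$ adjacency entries of an
$n$-vertex graph, its ratio is $\Theta(1+S/(n+\Lambda))$. Here $\Lambda$ is
the fractional hitting number of a family of edge sets defined through
distances, vertex degrees, and one three-vertex pattern. For rational
weights, the ratio can be approximated within a constant factor in
polynomial time. This answers a question of Po\v{z}ar, whose
instance-sensitive bounds are one-sided and can be off by a factor
$\Theta(n^{1/3})$.

On connected undirected graphs, the same formula holds for local discovery
with uniform vertex sampling. Hence Po\v{z}ar's constant-factor guarantee
for local discovery does not survive sampling. For directed simple graphs
in the standard model, no efficiently computable characterization exists
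unless $\mathrm P=\mathrm{NP}$: the ratio is NP-hard to approximate within
$2^{(\log n)^{1-\varepsilon}}$ for every fixed $\varepsilon\in(0,1)$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A shortest path between two vertices $s$ and $t$ can often be found without
reading most of the graph. The classical method runs Dijkstra's
algorithm~\cite{Dijkstra} from both terminals and stops when the two
searches together rule out a better path. Its \emph{instance-optimality
ratio} on an input compares its number of queries with that of the best
competitor for this input. The competitor may be designed with the input in
mind, but must be correct on all other inputs as well.

For multigraphs with positive weights, Haeupler, Hlad\'{\i}k, Rozho\v{n},
Tarjan, and T\v{e}tek~\cite{HHRTT} proved that the ratio is bounded by a
constant. Simple graphs behave differently, because vertex degrees can
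exclude edges that an algorithm has never looked for. Bertram, Jensen,
Thorup, Wang, and Yan~\cite{BJTWY} determined the worst-case ratio for
simple graphs with $n$ vertices, $m$ edges, and fixed adjacency orders. It
is $\Theta(\min\{\lceil m/n\rceil,n^{1/3}\})$ in the undirected case and
$\Theta(\lceil m/n\rceil)$ in the directed case.

Po\v{z}ar~\cite{Pozar} proved that the ratio on simple graphs is at most
$30$ when algorithms can access only vertices they have discovered and do
not know $n$. For undirected graphs with unrestricted access, the same
paper gives seven sufficient conditions for a constant ratio, and necessary
conditions for a large one. Its Section~5 asks for an efficiently
computable structural description of the ratio on individual inputs,
accurate to constant factors. It also raises the questions of directed
graphs and of random vertex sampling. We address all three.

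\paragraph{Motivation and scope.}
A description of the ratio needs two matching statements for each input: a
lower bound on all competitors, and a competitor that attains it. The
answer can depend on very few edges. In Proposition~\ref{prop:example},
deleting $\Theta(n^{1/3})$ of $\Theta(n^{4/3})$ edges takes the ratio from
its worst possible order to a constant. Throughout, graphs are simple, all
positive real weights are admissible, and the adjacency orders are part of
the input. We write $S$ for the number of adjacency entries read by
corrected bidirectional Dijkstra (\BID), $\rho_{\BID}$ for its ratio, and
$\tau$ for the cost of the best competitor. Constants are not optimized.

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{The ratio on every undirected instance.}
We define \emph{critical} edge sets and their fractional hitting number
$\Lambda$. Theorem~\ref{thm:main} shows that, in the standard model,
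\[
\rho_{\BID}=\Theta\!\left(1+\frac{S}{n+\Lambda}\right).
\]
Thus \BID{} is instance optimal on a family of undirected graphs if and
only if $S=O(n+\Lambda)$ on that family.

\item \textbf{Polynomial-time evaluation.}
Given a whole undirected graph with rational weights, one can approximate
$\tau$ and $\rho_{\BID}$ within a constant factor in polynomial time
(Theorem~\ref{thm:compute}).

\item \textbf{A polynomial gain over earlier certificates.}
On an explicit undirected family, all seven lower bounds
in~\cite[Table~1]{Pozar} are $O(n)$, whereas our theorem gives
$\tau=\Theta(n^{4/3})$ (Proposition~\ref{prop:example}).

\item \textbf{Local discovery with sampling.}
On connected undirected graphs, local discovery with uniform vertex samples
has the same ratio as the standard model, up to constant factors
(Theorem~\ref{thm:sampling}).

\item \textbf{Hardness for directed graphs.}
On directed graphs in the standard model, both $\tau$ and $\rho_{\BID}$ are
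NP-hard to approximate within $2^{(\log n)^{1-\varepsilon}}$, for each
fixed $\varepsilon\in(0,1)$ (Theorem~\ref{thm:directed}).
\end{enumerate}

\paragraph{Relation to earlier work.}
Hiding a shorter path by exchanging rarely queried edges is the method
of~\cite{HHRTT,BJTWY,Pozar}. The use of degree queries to beat \BID{}, and
the existence of an $n^{1/3}$ gap, are due to Bertram et al.~\cite{BJTWY}.
For inputs with $\tau=O(n)$ we rely on Po\v{z}ar's reservoir bound;
see~\cite[Theorem~8.10]{BJTWY} for a closely related result.

Expressing randomized verification cost as a fractional hitting number is
standard in query complexity~\cite{Aaronson,Tal,GSS}. Applied directly,
that principle has one constraint for each input with a different answer.
It gives neither a description of these inputs nor an efficient algorithm,
and Theorem~\ref{thm:directed} shows that this is a real obstacle. The new
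step for undirected graphs is to replace all degree-preserving
modifications by three explicit rules. Our proof uses the classical
decomposition into alternating closed trails and the degree-comparison idea
of Havel and Hakimi~\cite{Havel,Hakimi}. The link between forced
adjacencies and the degree order is studied by Barrus~\cite{Barrus} and
Cloteaux~\cite{Cloteaux}. To evaluate $\Lambda$ we use the weight-doubling
method of Clarkson~\cite{Clarkson} and Br\"onnimann and Goodrich~\cite{BG}.

Section~\ref{sec:preliminaries} fixes the model.
Sections~\ref{sec:undirected} and~\ref{sec:directed} treat undirected and
directed graphs. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:preliminaries}

An instance is a simple graph $G=(V,E)$ with weights
$\ell:E\to\mathbb R_{>0}$, fixed adjacency orders, and terminals $s\ne t$.
Put $n=|V|$, $m=|E|$, and $\mu=d(s,t)$, allowing $\mu=\infty$. An algorithm
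must output a shortest $st$-path and its length, or report that none
exists. In the \emph{standard model} it knows $V=\{1,\dots,n\}$, $s$,
and $t$. At unit cost it can obtain the degree of any vertex, or the
neighbor and weight stored at any position of an adjacency list. Directed
graphs have both incoming and outgoing lists and degrees.

\paragraph{Global conventions.}
An algorithm is \emph{correct} if it succeeds with probability at least
$0.9$ on every instance of the type considered, directed or undirected. Let
$T_A$ be the expected number of queries of $A$ on the given instance, and
let
\[
\tau=\inf_{A\text{ correct}}T_A,\qquad \rho_{\BID}=T_{\BID}/\tau .
\]
Let $p_A(e)$ be the probability that $A$ reads an entry of the edge $e$ on
this instance. For a real function $x$ and a set $F$ we write
$x(F)=\sum_{e\in F}x(e)$; in particular $p_A(E)\le T_A$. The set of
endpoints of $F\subseteq E$ is $V(F)$, and $N(v)$ is the neighborhood of
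$v$. Implied constants are absolute.

\paragraph{The algorithm.}
\BID{} is the corrected algorithm of~\cite{HHRTT,BJTWY,Pozar}, with any
fixed, efficiently computable tie-breaking rule. It alternates single
adjacency queries between a forward Dijkstra search from $s$ and a backward
one from $t$. After each query it updates the best known $st$-length from
the tentative labels. It stops when the distances of the two most recently
closed vertices sum to at least this length, or when one search is
exhausted. If it makes $S$ adjacency queries, then $S\le T_{\BID}\le2S+2$.
We use two known facts.

\begin{theorem}[Po\v{z}ar {\cite[Lemma~3.3 and Theorem~4.5]{Pozar}}]
\label{thm:known}
On every undirected instance in the standard model:
\begin{enumerate}
\item[(a)] if the forward search reads an entry in the list of $u$, and the
backward search reads one in the list of $v$, then $d(s,u)+d(v,t)<\mu$;
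\item[(b)] $\rho_{\BID}\le30+5(S+1)/n$.
\end{enumerate}
\end{theorem}

\begin{definition}[Shortening]
A \emph{shortening} of $G$ is a simple positive-weight graph $G'$ on $V$
with $d_{G'}(s,t)<\mu$, in which each vertex has the same degree as in $G$.
In the directed case, both indegrees and outdegrees must agree. We write
$D(G')$ for the set of edges of $G$ that are absent from $G'$ or have a
different weight there.
\end{definition}

The next lemma is the usual coupling argument of~\cite{HHRTT,BJTWY,Pozar}.

\begin{lemma}\label{lem:coupling}
Every correct algorithm $A$ and every shortening $G'$ satisfy
$p_A(D(G'))\ge4/5$.
\end{lemma}
\begin{proof}
Represent $G'$ by leaving common edges in their list positions and placing
new edges in the vacated positions. Run $A$ on both inputs with the same
random choices. With probability at least $1-p_A(D(G'))$ it reads no entry
of $D(G')$, and then gives the same output twice. That output is wrong for
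at least one input. Hence $1-p_A(D(G'))\le0.1+0.1$.
\end{proof}

\section{Instance Optimality in Undirected Simple Graphs}
\label{sec:undirected}

All graphs in this section are undirected. The model is the standard one,
except in Section~\ref{sec:sampling}.

\subsection{Degree levels and critical sets}

The \emph{level} of a nonisolated vertex is
$\lev(v)=\lfloor\log_2\deg(v)\rfloor$. Degrees and levels always refer to
the whole input graph $G$.

\begin{definition}[Inversion]
An \emph{inversion} is a triple $(w,q,h)$ of distinct nonisolated vertices
with
\[
wq\in E,\qquad wh\notin E,\qquad \lev(q)<\lev(h).
\]
Its \emph{pivot}, \emph{bottom}, and \emph{top} are $w$, $q$, and $h$. Its
\emph{edge} is $wq$, its \emph{non-edge} is $wh$, and its \emph{range} is
the interval $[\lev(q),\lev(h)]$. A set $F\subseteq E$ \emph{supports} it
if $wq\in F$ and $h\in V(F)$.
\end{definition}

\begin{definition}[Critical set]\label{def:critical}
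A set $F\subseteq E$ \emph{links} distinct vertices $u,v\in V(F)$ if at
least one of the following holds:
\begin{enumerate}
\item[(L1)] $uv\in F$;
\item[(L2)] $\lev(u)=\lev(v)$;
\item[(L3)] $\lev(u)$ and $\lev(v)$ lie in the range of one inversion
supported by $F$.
\end{enumerate}
Let $G_F$ be $G$ with an additional edge of length zero between every
linked pair. We call $F$ \emph{critical} if $d_{G_F}(s,t)<\mu$, and define
\begin{equation}\label{eq:lambda}
\Lambda=\min\bigl\{x(E):\ x\in\mathbb R_{\ge0}^E,\
x(F)\ge1\text{ for every critical }F\bigr\}.
\end{equation}
\end{definition}

The empty set is not critical, so $0\le\Lambda\le m$. The value $\Lambda$
does not depend on the adjacency orders. Each weight-critical edge in the
sense of~\cite{Pozar} forms a critical singleton. Summing constraints
in~\eqref{eq:lambda} shows that a list of $R$ critical sets, with no edge
in more than $r$ of them, gives $\Lambda\ge R/r$.

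\subsection{Matching upper and lower bounds}

\begin{theorem}[Characterization]\label{thm:main}
Every undirected simple positive-weight instance in the standard model
satisfies
\[
\boxed{\quad
\tau=\Theta\bigl(\min\{T_{\BID},\,n+\Lambda\}\bigr),
\qquad
\rho_{\BID}=\Theta\!\left(1+\frac{S}{n+\Lambda}\right).
\quad}
\]
\end{theorem}

We first show that the three rules account for every shortening, however
many edges it changes.

\begin{lemma}\label{lem:critical}
For every shortening $G'$, the set $D=D(G')$ is critical.
\end{lemma}
\begin{proof}
Let $E'$ be the edge set of $G'$. Each vertex meets equally many edges of
$E\setminus E'$ and $E'\setminus E$. Pairing these edges at every vertex
decomposes their union into closed trails $a_1b_1a_2b_2\cdots a_rb_ra_1$
with
\[
a_ib_i\in E\setminus E',\qquad b_ia_{i+1}\in E'\setminus E,
\]
where indices are cyclic. Fix one trail. All its vertices lie in $V(D)$.

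Let $j<j'$ be consecutive members of $\{\lev(a_1),\dots,\lev(a_r)\}$. Since
the sequence is cyclic, some $i$ has $\lev(a_i)\le j$ and
$\lev(a_{i+1})\ge j'$. Then $(b_i,a_i,a_{i+1})$ is an inversion supported
by $D$, and its range contains $j$ and $j'$. By (L2) and (L3), all the
$a_i$ are at distance zero from one another in $G_D$. By (L1), each $b_i$
is at distance zero from $a_i$.

Thus the ends of each new edge are at distance zero in $G_D$. By (L1), so
are the ends of each reweighted edge. Consequently
$d_{G_D}(s,t)\le d_{G'}(s,t)<\mu$.
\end{proof}

\begin{lemma}[A matching competitor]\label{lem:verifier}
We have $\tau\le2n+3\Lambda$.
\end{lemma}
\begin{proof}
Let $x$ attain~\eqref{eq:lambda}. The competitor stores $G$ and a correct
answer for it. It checks the vertex count and terminals of its input,
queries all degrees, and reads the stored position of each edge on the
stored shortest path, if there is one. It also reads a stored position of
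each $e\in E$ independently with probability $\min\{1,3x(e)\}$. If
everything agrees with $G$, it returns the stored answer. Otherwise it runs
\BID. Its expected cost on $G$ is at most $2n+3\Lambda$.

Suppose an input $G'$ passes the deterministic checks but the stored answer
is wrong for it. Then $G'$ is a shortening, so $x(D(G'))\ge1$ by
Lemma~\ref{lem:critical}. Sampling any edge of $D(G')$ exposes a
difference. The probability of sampling none is at most $e^{-3}<0.1$.
\end{proof}

The other direction is harder. A critical set need not be the changed set
of any shortening, since the edges needed to realize its links may already
be present. Moreover, a shorter path may need many links at once. The
following lemma overcomes both difficulties with only a constant-factor
loss and an additive $O(n)$.

\begin{lemma}[Realization]\label{lem:realization}
Suppose $x\in\mathbb R_{\ge0}^E$ satisfies $x(D(G'))\ge4/5$ for every
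shortening $G'$. Then
\[
\Lambda\le2000\,\bigl(31\,x(E)+2080\,n\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:realization}.
\end{proof}

The idea is as follows. If $\lev(c)\le\lev(z)$ and $z'$ is a typical
neighbor of $z$, then $z'c$ is either missing or an edge of small
$x$-value. In the first case it can be inserted, and in the second it can
be made light. An inversion supplies the pair that closes a chain of such
insertions. Only $O(j)$ operations involve levels up to $j$, while a vertex
of level $j$ has at least $2^j$ neighbors. This leaves room to keep all the
operations disjoint.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:coupling}, Lemma~\ref{lem:realization} applies to
$x=p_A$ for every correct $A$. Hence $\Lambda=O(n+\tau)$. With
Lemma~\ref{lem:verifier}, this gives $n+\tau=\Theta(n+\Lambda)$.

We have $\rho_{\BID}\,\tau\le2S+2$, and Theorem~\ref{thm:known}(b) gives
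$\rho_{\BID}\,n\le30n+5(S+1)$. Adding these inequalities yields
\[
\rho_{\BID}\le30+\frac{7(S+1)}{n+\tau}
=O\!\left(1+\frac S{n+\Lambda}\right).
\]
Conversely, $\rho_{\BID}\ge1$ and
$\rho_{\BID}\ge S/\tau\ge S/(3(n+\Lambda))$. This proves the formula for
the ratio.

If $S\le n+\Lambda$, it follows that $\tau=\Theta(T_{\BID})$, and
$T_{\BID}=O(n+\Lambda)$. If $S>n+\Lambda$, then $T_{\BID}=\Theta(S)$ and
$\tau=T_{\BID}/\rho_{\BID}=\Theta(n+\Lambda)$. Both cases give the formula
for $\tau$.
\end{proof}

\subsection{Computing the ratio}

Although~\eqref{eq:lambda} can have exponentially many constraints, each
link depends on at most four edges. Finding a violated constraint therefore
reduces, up to a constant factor, to a shortest-path problem with a budget.

\begin{theorem}\label{thm:compute}
Given an undirected instance with rational weights in full, a deterministic
polynomial-time algorithm computes a number $\lambda$ with
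\[
\Lambda/8\le\lambda\le\max\{1,6\Lambda\}.
\]
Consequently, $\tau$ and $\rho_{\BID}$ can be approximated within an
absolute constant factor in polynomial time.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:compute}.
\end{proof}

\subsection{Structural consequences}

Rule (L2) alone yields a bound that can be read off an execution of \BID.

\begin{corollary}[Degree overlap]\label{cor:overlap}
Let $a_j$ and $b_j$ count the entries that the forward and backward
searches, respectively, read in lists of vertices of level $j$. Then
\[
\rho_{\BID}=O\!\left(1+\frac{S}{n+\sum_j\min\{a_j,b_j\}}\right).
\]
\end{corollary}
\begin{proof}
On level $j$, form $\min\{a_j,b_j\}$ disjoint pairs of one forward and one
backward query. By Theorem~\ref{thm:known}(a) and (L2), the edges revealed
by a pair form a critical set. Each edge is revealed by at most four
queries. Hence $\Lambda\ge\frac14\sum_j\min\{a_j,b_j\}$, and
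Theorem~\ref{thm:main} applies.
\end{proof}

So an unbounded ratio requires the two searches to distribute their work
over the degree levels with vanishing overlap. The next example shows the
effect of rule (L3). Its first graph recovers the gap of order $n^{1/3}$
from~\cite{BJTWY}.

\begin{proposition}\label{prop:example}
For every even $k\ge4$ there are connected undirected instances $G_0$ and
$G_1$ with $n=\Theta(k^3)$ and $m,S=\Theta(k^4)$, such that $G_1$ is
obtained from $G_0$ by deleting $k/2$ edges and
\[
\rho_{\BID}(G_0)=\Theta(n^{1/3}),\qquad \rho_{\BID}(G_1)=\Theta(1).
\]
On $G_1$ we have $\tau=\Theta(n^{4/3})$, while each of the seven lower
bounds in~\cite[Table~1]{Pozar} is $O(n)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:example}.
\end{proof}

\subsection{Local discovery with random vertex sampling}
\label{sec:sampling}

In the local-discovery model of~\cite{Pozar}, an algorithm starts with
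opaque handles for $s$ and $t$ and is not told $n$. It may make degree and
adjacency queries only at handles it has received. Add a unit-cost query
that returns the handle of an independent, uniformly random vertex. Let
$\tau_{\mathrm{samp}}$ be the analogue of $\tau$ in the resulting model.

\begin{theorem}\label{thm:sampling}
Every connected undirected instance satisfies
$\tau\le\tau_{\mathrm{samp}}=O(\tau)$. Hence
\[
\frac{T_{\BID}}{\tau_{\mathrm{samp}}}
=\Theta\!\left(1+\frac S{n+\Lambda}\right),
\]
and this ratio is $\Theta(n^{1/3})$ on the graphs $G_0$ of
Proposition~\ref{prop:example}.
\end{theorem}
\begin{proof}
The standard model can simulate every query of the sampling model, so
$\tau\le\tau_{\mathrm{samp}}$. Since \BID{} uses only local discovery,
$\tau_{\mathrm{samp}}\le T_{\BID}$. By Theorem~\ref{thm:main}, it remains
to prove $\tau_{\mathrm{samp}}=O(n+\Lambda)$.

The competitor stores the list positions of a spanning tree of $G$ rooted
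at $s$. Following these positions in its input, it assigns a handle to each
vertex of $G$. It checks that the positions exist, that the $n$ handles are
distinct, and that $t$ receives the target handle. It then draws $3(n+1)$
samples and checks that none is new. If any check fails, it runs \BID.
Otherwise it runs the competitor of Lemma~\ref{lem:verifier} on the
assigned handles, taking the vertex count to be $n$.

An input with more than $n$ vertices passes the sampling check with
probability at most $(n/(n+1))^{3(n+1)}\le e^{-3}<0.1$. Any other input
that passes the tree check has exactly the assigned vertices, so the
correctness proof of Lemma~\ref{lem:verifier} applies. The cost on $G$ is
$O(n+\Lambda)$.
\end{proof}

\section{Instance Optimality in Directed Simple Graphs}
\label{sec:directed}

In a directed graph, one alternating cycle can create many useful arcs
without connecting them to each other. This is enough to encode a hard
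optimization problem. A \emph{monotone formula} is built from variables
with $\wedge$ and $\vee$. Let $\opt(\varphi)$ be the least number of true
variables in a satisfying assignment of such a formula $\varphi$.

\begin{theorem}[Dinur and Safra~\cite{DS}]\label{thm:ds}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate
$\opt(\varphi)$ within $2^{(\log|\varphi|)^{1-\varepsilon}}$, where
$|\varphi|$ is the size of the monotone formula $\varphi$.
\end{theorem}

\begin{lemma}\label{lem:reduction}
From a monotone formula $\varphi$ with $K$ variables and $k\ge K$ leaves,
one can construct in polynomial time a directed instance with rational
weights such that, for $N=kK$,
\[
n=O(N^4),\qquad \tau=\Theta\bigl(N^4K/\opt(\varphi)\bigr).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\begin{theorem}\label{thm:directed}
Fix $\varepsilon\in(0,1)$. For directed simple graphs with positive
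rational weights in the standard model, it is NP-hard to approximate either
$\tau$ or $\rho_{\BID}$ within $2^{(\log n)^{1-\varepsilon}}$.
\end{theorem}
\begin{proof}
Running \BID{} gives $T_{\BID}$, so the two approximation problems are
equivalent. In Lemma~\ref{lem:reduction} we have
$\log n=O(\log|\varphi|)$. An approximation of $\tau$ within the stated
factor would therefore approximate $\opt(\varphi)$ within
$2^{(\log|\varphi|)^{1-\varepsilon/2}}$ for all sufficiently large
formulas. Apply Theorem~\ref{thm:ds}.
\end{proof}

\section{Open Problems}

The algorithm of Theorem~\ref{thm:compute} reads the whole graph, and its
running time is a large polynomial. Can $n+\Lambda$ be approximated within
a constant factor in nearly linear time? It would also be useful to reduce
the constants in Lemma~\ref{lem:realization}. For directed graphs,
Theorem~\ref{thm:directed} leaves room for efficient characterizations on
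restricted classes.

\section{Conclusion}

On an undirected simple graph, a competitor gains more than a constant
factor over \BID{} exactly when $n+\Lambda=o(S)$. In that regime one
strategy is optimal up to constants: check all degrees and a shortest path,
then sample edges independently according to a fractional hitting set of
the critical sets. On connected graphs, random vertex samples give enough
global access to carry out this strategy. On directed graphs, estimating
the best possible gain is NP-hard.

\appendix

\section{Additional Proofs for Undirected Graphs}

\subsection{Proof of Lemma~\ref{lem:realization}}
\label{app:realization}

\begin{proof}
Set $x(uv)=0$ whenever $uv$ is not an edge. Put
$\kappa=\lfloor\log_2n\rfloor$ and $\delta=1/2000$. We construct
$x^*\in\mathbb R_{\ge0}^E$ with
\begin{equation}\label{eq:total}
x^*(E)\le31\,x(E)+2080\,n
\end{equation}
and show that $x^*(F)\ge\delta$ for every critical $F$. Then $x^*/\delta$
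is feasible in~\eqref{eq:lambda}, which proves the lemma.

\medskip\noindent
\emph{Step 1: Vertex costs.}
For a nonisolated vertex $v$, let $\bar x(v)$ be the average of $x$ over
the edges at $v$. Sort the neighbors of every vertex by nondecreasing
degree, breaking ties in a fixed way. For adjacent $z,z'$, let
$\Pred(z,z')$ consist of the seven vertices immediately before $z$ in the
sorted neighborhood of $z'$, or of all vertices before $z$ if there are
fewer than seven. Each $g\in\Pred(z,z')$ has $\deg g\le\deg z$. Define
\begin{align*}
f(z,z')&=x(zz')+\sum_{g\in\Pred(z,z')}\bigl(x(z'g)+\bar x(g)\bigr)
 +\mathbf 1\bigl[\,|\Pred(z,z')|<7\,\bigr],\\
y(z)&=\frac1{\deg z}\sum_{z'\in N(z)}f(z,z')
 +\mathbf 1\bigl[\,\deg z<2^{11}\,\bigr].
\end{align*}
Note that $y\ge\bar x$. An ordered adjacent pair $(z',g)$ occurs in the
first formula for at most seven vertices $z$. For each $z'$, the first
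indicator is nonzero for at most seven vertices $z$. Since
$\sum_g\deg(g)\bar x(g)=2x(E)$, we obtain
\begin{equation}\label{eq:y}
\sum_z\deg(z)\,y(z)\le2x(E)+7\cdot4x(E)+7n+2^{11}n=30\,x(E)+2055\,n.
\end{equation}

\medskip\noindent
\emph{Step 2: Spare inversions and the definition of $x^*$.}
The \emph{price} of an inversion $I=(w,q,h)$ is
\[
\pi(I)=x(wq)+y(w)+y(q)+y(h).
\]
For each $\theta\in\{1,\frac12,\frac14,\dots\}$ and $0\le j\le\kappa$,
build a list $\mathcal R(\theta,j)$ greedily. An inversion is
\emph{eligible} if its price is at most $\theta$, its top has level $j$,
and no current member of this list has the same top or the same edge.
Repeatedly append an eligible inversion whose bottom has the lowest level.
Stop when the list has $2(\kappa-j)+1$ members or nothing is eligible.

Each member of $\mathcal R(\theta,j)$ places a surcharge $\theta$ on its
own edge and on every edge at its top, hence on at most $2^{j+1}$ edges.
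Let $\sigma(e)$ be the total surcharge on $e$. Since
$\sum_{i\ge0}(2i+1)2^{-i}=6$,
\[
\sigma(E)\le\sum_\theta\theta\sum_{j=0}^{\kappa}
\bigl(2(\kappa-j)+1\bigr)2^{j+1}\le2\cdot6\cdot2^{\kappa+1}\le24n.
\]
For $uv\in E$ define
\[
x^*(uv)=x(uv)+y(u)+y(v)+\sigma(uv)+n^{-2}.
\]
Together with~\eqref{eq:y}, this gives~\eqref{eq:total}.

Suppose now that a critical set $F$ has $x^*(F)<\delta$. We will construct
a shortening $G'$ with $x(D(G'))<4/5$, contradicting the hypothesis.

\medskip\noindent
\emph{Step 3: Making the inversions distinct.}
Consider the inclusion-maximal ranges of inversions supported by $F$, and
choose one supported inversion for each. The tops of the chosen inversions
have distinct levels, and so do their bottoms. For a chosen $I$, let $e_I$
be its edge and let $e'_I\in F$ be an edge at its top. These two edges are
different, so $c_I=x^*(e_I)+x^*(e'_I)$ satisfies
\[
\pi(I)\le c_I,\qquad 0<c_I<\delta.
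\]
An edge has two endpoints, so it serves at most twice as $e_I$ and at most
twice as $e'_I$. Hence $\sum_Ic_I<4\delta$.

Let $\theta_I$ be the power of two with $c_I<\theta_I\le2c_I$, and let $j$
be the level of the top of $I$. Both $\sigma(e_I)$ and $\sigma(e'_I)$ are
less than $\theta_I$. Thus no member of $\mathcal R(\theta_I,j)$ has the
same edge or top as $I$, and $I$ was eligible throughout the construction
of this list. It follows that the list has $2(\kappa-j)+1$ members, and the
range of each contains the range of $I$.

Process the chosen inversions in decreasing order of $j$. Replace $I$ by a
member of $\mathcal R(\theta_I,j)$ whose edge is not the edge of an earlier
replacement, and whose top is not the pivot of an earlier replacement.
There are at most $\kappa-j$ earlier replacements, and each excludes at
most two members, so this is possible.

Let $\mathcal I$ be the set of replacements. Their edges are distinct.
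Their non-edges are also distinct: the tops differ, so two equal non-edges
would make the later top equal to the earlier pivot. Moreover,
$\pi(\mathcal I)<8\delta$. Let $Z$ consist of $V(F)$ and the vertices of
the inversions in $\mathcal I$. Let $F^+$ consist of $F$ and the edges of
these inversions. Then
\begin{equation}\label{eq:Z}
y(Z)<9\delta,\qquad x(F^+)<9\delta.
\end{equation}
In particular, every vertex of $Z$ has level at least $11$.

\medskip\noindent
\emph{Step 4: A route with few jumps on each level.}
We define two kinds of \emph{blocks}. A level block consists of all
vertices of $Z$ on one level. The block of $I\in\mathcal I$ consists of its
pivot and all vertices of $Z$ whose levels lie in its range. A \emph{route}
is a walk from $s$ to $t$ with two kinds of steps:
\begin{itemize}
\item an edge $e\in E$, of length $0$ if $e\in F$ and $\ell(e)$ otherwise;
\item a \emph{jump} of length $0$ between two distinct vertices of a
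specified block.
\end{itemize}
Every pair linked by $F$ is joined by a step of length zero. Hence some
route has length less than $\mu$. Fix such a route with the fewest steps.
It repeats no vertex, so the set $L$ of its edge steps has at most two
edges at each vertex. It also uses no block twice, because the stretch from
the first such jump through the second could be replaced by one jump.

The \emph{group} of a jump consists of its two ends and, for the block of
an inversion, the three vertices of that inversion. Groups are indexed by
jumps. Each has at most five vertices and lies in the block of its jump.
Suppose that the groups of two jumps contain vertices $u$ and $v$ of the
same level. The stretch of the route from the first jump through the second
can be replaced by at most three jumps, passing through $u$ and $v$. By
minimality, this stretch has at most three steps. Therefore
\begin{equation}\label{eq:sparse}
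\text{each level meets at most three groups.}
\end{equation}
In particular, $\sum_\Gamma y(\Gamma)\le3y(Z)$, where $\Gamma$ ranges over
the groups. The edges and non-edges of the inversions used by the route are
called \emph{inversion pairs}. By Step~3 they are all distinct.

\medskip\noindent
\emph{Step 5: Reserving pairs.}
For a group $\Gamma$ and $z\in\Gamma$, a \emph{target} of $z$ is a vertex
$c\in\Gamma\setminus\{z\}$ with $\lev(c)\le\lev(z)$. For each pair
$(\Gamma,z)$ with $z\in\Gamma$ we choose three auxiliary vertices
$z',g,z''$. We treat these pairs in nondecreasing order of $j=\lev(z)$.

When $(\Gamma,z)$ is treated, let $U$ consist of the vertices of all groups
that meet a level at most $j$, all auxiliary vertices chosen so far, and
the neighbors of $z$ in $L$. Note that $\Gamma\subseteq U$.
By~\eqref{eq:sparse}, the three parts have sizes at most $15(j+1)$,
$45(j+1)$, and $2$. Since $j\ge11$,
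\[
|U|+2\le60(j+1)+4\le2^{j-1}\le\tfrac12\deg z.
\]
For $v\in N(z)$ put $\psi(v)=f(z,v)+\sum_cx(vc)$, where $c$ ranges over the
targets of $z$. Each target has $\deg c\le2\deg z$, so
\[
\sum_{v\in N(z)}\psi(v)\le\deg(z)\,y(z)+\sum_c\deg(c)\,\bar x(c)
\le2\deg(z)\,y(\Gamma).
\]
Choose $z'\in N(z)\setminus U$ with $\psi(z')\le4y(\Gamma)$.
By~\eqref{eq:Z} this value is less than $1$, so $|\Pred(z,z')|=7$. At most
four of these predecessors lie in $\Gamma$, and at most two are neighbors
of $z'$ in $L$. Choose $g\in\Pred(z,z')$ with $g\notin\Gamma$ and
$z'g\notin L$. Since $\deg g\le\deg z$, averaging over $N(z)$ once more
gives $z''\in N(z)\setminus(U\cup\{z',g\})$ with
\[
x(zz'')+x(gz'')\le2\bar x(z)+2\bar x(g).
\]
We \emph{reserve} for $(\Gamma,z)$ the vertex pairs
\[
zz',\quad z'g,\quad zz'',\quad gz'',\quad\text{and}\quad
z'c\ \text{ for each target }c.
\]
They are distinct, because $z',g,z''$ are distinct and lie outside
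$\Gamma$. The first three are edges of $G$ outside $L$; the others may or
may not be edges. Their total $x$-value is at most
\begin{equation}\label{eq:gadget}
2\psi(z')+2\bar x(z)\le10\,y(\Gamma).
\end{equation}

Each newly reserved pair has one end of level at most $j$, namely $z$, $g$,
or $c$, and one end outside $U$, namely $z'$ or $z''$. Every previously
reserved pair has both ends in $U$. So does every inversion pair that has
an end of level at most $j$. Consequently, \emph{all reserved pairs and
inversion pairs are mutually distinct}.

\medskip\noindent
\emph{Step 6: Connecting each group.}
We modify each group using only its own reserved pairs and inversion pairs.
By Step~5, these modifications do not interfere. Fix $\Gamma$. To
\emph{open} $z\in\Gamma$ means the following:
\begin{itemize}
\item if $gz''\in E$, delete $zz'$;
\item if $gz''\notin E$, delete $zz''$ and $z'g$, and insert $gz''$.
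\end{itemize}
In both cases the degrees of $z$ and $z'$ drop by one, and no other degree
changes. The path $z,z'',g,z'$ survives in the first case, and the edge
$zz'$ survives in the second. Thus $z$ and $z'$ remain connected by
reserved edges, whether or not $z$ is opened.

Say that $z$ and a target $c$ of $z$ are \emph{tied} if $z'c\in E$, and
regard this as a symmetric relation. Such an edge $z'c$ is never deleted.
Hence tied vertices remain connected by reserved edges.

\emph{A jump in a level block.}
Here $\Gamma=\{u,v\}$, and each vertex is a target of the other. If they
are tied, do nothing. Otherwise open both, and insert the missing edges
$u'v$ and $v'u$. All degrees are restored, and $u$ is connected to $v$.

\emph{A jump in the block of an inversion $(w,q,h)$.}
All vertices of $\Gamma\setminus\{w\}$ have levels in
$[\lev(q),\lev(h)]$. Consider the connected components of the tie relation
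on this set. If there is only one, do nothing; the edge $wq$ attaches $w$
to it.

Otherwise form a sequence $c_1,\dots,c_r$ as follows. Start with $c_1=h$.
Continue with one vertex from each component containing neither $h$ nor
$q$, in nonincreasing order of level. End with $c_r=q$. Consecutive terms
lie in different components. This also holds when $r=2$, since there are at
least two components. Hence $c_{i+1}$ is a target of $c_i$, and the
reserved pair $c_i'c_{i+1}$ is not an edge.

Open $c_1,\dots,c_{r-1}$ and insert $c_i'c_{i+1}$ for $1\le i<r$. Now $h$
has lost one unit of degree, $q$ has gained one, and all other degrees are
unchanged. Delete $wq$ and insert $wh$. This restores all degrees. The
sequence meets every component, and $w$ is adjacent to $h$, so all of
$\Gamma$ is connected.

\medskip\noindent
\emph{Step 7: The shortening.}
Let $G'$ be the resulting graph. We inserted only distinct non-edges, so
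$G'$ is simple, and it has the degrees of $G$. Let $\eta>0$ be smaller than
every weight of $G$. Give weight $\eta$ to each edge of $G'$ that is
reserved, is an inversion pair, or belongs to $F$. All inserted edges are
among these. Keep the other weights.

Any two vertices of a group are now connected by edges of weight $\eta$.
This replaces each jump of the route by a path of length at most $n\eta$.
An edge of $L$ can have been deleted only as the edge $wq$ of an inversion.
Its ends then lie in one group, and it is replaced in the same way. Every
surviving edge of $L$ has weight at most its length in the route plus
$\eta$. The route has fewer than $n$ steps, so $d_{G'}(s,t)$ exceeds its
length by at most $n^2\eta$. For small $\eta$, the graph $G'$ is a
shortening.

Every edge of $D(G')$ lies in $F^+$ or is reserved.
By~\eqref{eq:Z},~\eqref{eq:sparse}, and~\eqref{eq:gadget},
\[
x(D(G'))\le x(F^+)+\sum_\Gamma5\cdot10\,y(\Gamma)
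<9\delta+150\cdot9\delta=\frac{1359}{2000}<\frac45 .
\]
This is the required contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compute}}
\label{app:compute}

\begin{proof}
If $m=0$, return $\lambda=1$. Assume $m\ge1$.

\emph{Approximate separation.}
Given a rational $x\in\mathbb R_{\ge0}^E$, we show how either to find a
critical $F$ with $x(F)<1$, or to conclude that $8x$ is feasible
in~\eqref{eq:lambda}.

An \emph{elementary link} is a pair of distinct vertices $u,v$ with a
\emph{witness} $W\subseteq E$ of one of three forms:
\begin{itemize}
\item $W=\{uv\}$;
\item $\lev(u)=\lev(v)$, and $W$ consists of an edge at $u$ and an edge
at $v$;
\item both levels lie in the range of an inversion $(w,q,h)$, and $W$
consists of $wq$ and an edge at each of $u,v,h$.
\end{itemize}
The listed edges may coincide. Since $|W|\le4$, all elementary links can be
enumerated in polynomial time. A set $F$ links $u$ and $v$ exactly when it
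contains a witness for them. In the last two forms, each edge of $W$ has an
end on the common level or in the range. Therefore, in all three forms,
every vertex of $V(W)$ can be reached from $u$, and from $v$, by at most
two elementary links with witnesses inside $W$.

An \emph{itinerary} is an $st$-walk made of edges and elementary links. An
edge $e$ has length $\ell(e)$ and charge $0$. A link with witness $W$ has
length $0$ and charge $x(W)$. If an itinerary has length less than $\mu$,
the union of its witnesses is critical, and its $x$-value is at most the
total charge.

Conversely, let $F$ be critical. Among itineraries of length less than
$\mu$ with witnesses inside $F$, take one with the fewest steps. It has
fewer than $n$ steps. If two of its witnesses share an edge, the stretch
from the first link through the second can be replaced by at most four
links, passing through an end of that edge. So this stretch has at most
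four steps. Each edge is thus in at most four witnesses, and the total
charge is at most $4x(F)$.

Round each charge up to a multiple of $1/(2n)$. A shortest-path computation
on $V\times\{0,\dots,2n-1\}$, where the second coordinate records the
charge spent, finds a shortest itinerary of rounded charge less than $1$.
If its length is less than $\mu$, return the union of its witnesses. A
critical set with $x(F)<1/8$ would give such an itinerary, of rounded
charge less than $\frac12+\frac12$. So if none is found, $8x$ is feasible.

\emph{Weight doubling.}
Following~\cite{Clarkson,BG}, try $\lambda=1,2,4,\dots$ in turn. For each
value, start with $\omega(e)=1$ for all edges and perform up to
$R=\lambda\lceil\log_2(2m)\rceil$ rounds. In a round, apply the separation
procedure to $x=\lambda\omega/\omega(E)$. If it concludes that $8x$ is
feasible, then $\Lambda\le8\lambda$; return $\lambda$. Otherwise it gives a
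critical $F$ with $\omega(F)<\omega(E)/\lambda$; double $\omega$ on $F$.

If all $R$ rounds are completed, then $\omega(E)\le me^{R/\lambda}$. Each
edge therefore lies in at most
$\log_2m+(R/\lambda)\log_2e\le3R/\lambda$ of the $R$ sets found. This shows
$\Lambda\ge\lambda/3$. Since $\Lambda\le m$, the algorithm returns some
$\lambda\le6m$, and all numbers have polynomial length. Either
$\lambda=1$, or all rounds were completed for $\lambda/2$ and
$\lambda\le6\Lambda$.

Finally, $n+\lambda=\Theta(n+\Lambda)$, and running \BID{} gives $S$ and
$T_{\BID}$. Theorem~\ref{thm:main} yields the two approximations.
\end{proof}

\section{Additional Constructions}

\subsection{Proof of Proposition~\ref{prop:example}}
\label{app:example}

\begin{proof}
Take disjoint sets $H,C,W$ of sizes $k,k^2,k^3$, with $s\in C$ and
$t\in H$. In $G_0$, both $C$ and $H$ are cliques, and $H$ is completely
joined to $C\cup W$. There are no other edges. Edges between $C$ and $H$
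have weight $10$, and all others have weight $1$. Obtain $G_1$ by deleting
a perfect matching inside $H$.

In both graphs $\mu=10$ and $m=\Theta(k^4)$. Each of $W,C,H$ lies on a
single level, and these levels increase strictly in that order. Every
vertex of $C$ is within distance $1$ of $s$, and every vertex of $H\cup W$
is within distance $2$ of $t$. Before \BID{} stops, one search must close a
vertex at distance at least $5$ or be exhausted. By then it has scanned all
lists on its own side. As $S\le4m$, we get $S=\Theta(k^4)$.

\emph{The graph $G_0$.}
There is no inversion. A pivot in $H$ has no non-neighbor. A pivot in $W$
has all its neighbors on the highest level. A pivot in $C$ has all its
non-neighbors on the lowest level. Hence a set with no $C$--$H$ edge links
no vertex of $C$ to a vertex outside $C$, and is not critical. The
indicator of the $k^3$ edges between $C$ and $H$ is therefore feasible
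in~\eqref{eq:lambda}. Thus $\Lambda\le k^3$, and Theorem~\ref{thm:main}
gives $\rho_{\BID}=\Theta(k)$.

\emph{The graph $G_1$.}
Choose uniformly a deleted pair $hh'$, a vertex $q\in W$, and an edge $cc'$
inside $C$. The set $\{hq,h'q,cc'\}$ supports the inversion $(h,q,h')$,
whose range contains all three levels. It links $c$ and $h$, giving an
$st$-walk of length at most $3$, so it is critical. Each edge belongs to
this random set with probability $O(k^{-4})$. Hence $\Lambda=\Omega(k^4)$,
and Theorem~\ref{thm:main} gives $\tau=\Theta(k^4)$ and
$\rho_{\BID}=\Theta(1)$.

\emph{The earlier certificates on $G_1$.}
This paragraph uses the notation of~\cite[Table~1]{Pozar}. By
Theorem~\ref{thm:known}(a), every forward-explored edge meets $C$, and
every backward-explored edge meets $H$.
\begin{itemize}
\item The reservoir bound is of order $S/(1+S/n)\le n$.
\item Explored cores satisfy $|F_s|\le k^2\Delta(F_s)$ and
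$|F_t|\le k\Delta(F_t)$, so $\mathcal L\le k^3$.
\item The set $(C\cup H)\times H$ covers all edges of the tensor graph,
which number at least $S^2/64$. Hence the degree-profile index is
$J=O(k^3)$.
\item The two moment bounds are $O(J)$, since $\Psi\le P_sP_t$ and
$S^4/\Psi=O(J)$, as shown in~\cite[Section~4.3]{Pozar}.
\item If $D<k^3$ then $h_D\ge k$, and otherwise $D^2/n=\Omega(k^3)$. So
$S/(1+h_D+D^2/n)=O(k^3)$.
\item Only the $k^3$ edges between $C$ and $H$ can be weight-critical.
\end{itemize}
All seven bounds are therefore $O(k^3)=O(n)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}
\label{app:reduction}

\begin{proof}
Index the variables by $\mathbb Z_K$, and let $\varphi^*$ be the
disjunction of the $K$ cyclic shifts of $\varphi$. It has the same optimum
$\opt=\opt(\varphi)\in[1,K]$. Its satisfying sets are closed under shifts,
and each variable occurs in it exactly $k$ times.

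Represent $\varphi^*$ by an acyclic two-terminal network from $s$ to $t$.
A leaf becomes an arc labeled by its variable, $\wedge$ becomes series
composition, and $\vee$ becomes parallel composition. The network has $N$
arcs and at most $N+1$ vertices, which we call \emph{nodes}. A set of
variables satisfies $\varphi^*$ exactly when the arcs with these labels
contain an $st$-path.

\emph{The graph.}
The vertices of $G$ are the nodes together with the following disjoint
sets. For a label $\xi$ with network arcs $\alpha_1,\dots,\alpha_k$, take
the sequence
\[
A_{\xi,0},\,B_{\xi,0},\quad
X_{\alpha_1},\,Y_{\alpha_1},\,A_{\xi,1},\,B_{\xi,1},\quad\dots,\quad
X_{\alpha_k},\,Y_{\alpha_k},\,A_{\xi,k},\,B_{\xi,k}.
\]
Each $A$-set and $B$-set has $N^3$ vertices, and each $X$-set and $Y$-set
has $N$. Concatenate the $K$ sequences to order all these sets. Vertices of
$A$- and $X$-sets are \emph{left}, and vertices of $B$- and $Y$-sets are
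\emph{right}. The arcs of $G$ are the following, each included once:
\begin{enumerate}
\item the arc $s\to t$;
\item for each network arc $\alpha$, all arcs from its tail to $X_\alpha$
and from $Y_\alpha$ to its head;
\item all arcs from $X_\alpha$ to $Y_\beta$ for $\alpha\ne\beta$, called
\emph{blockers};
\item all arcs from a left vertex to a right vertex in an earlier set;
\item for each $\xi$, a \emph{pool} of $N^4$ distinct arcs from
$A_{\xi,0}$ to $B_{\xi,k}$.
\end{enumerate}
Arcs of the second kind have weight $1/(4N)$, and all others have weight
$1$. The graph is simple and $n=O(N^4)$. Arcs of the second kind contain no
$st$-path, so $\mu=1$.

\emph{Upper bound on $\tau$.}
A competitor checks the vertex count and terminals, all degrees, all arcs
incident with nodes, and all blockers. For each label independently, it
checks the whole pool with probability $\min\{1,3/\opt\}$. If everything
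agrees with $G$, it returns the arc $s\to t$. Otherwise it runs \BID. Its
expected cost on $G$ is $O(N^4+N^4K/\opt)=O(N^4K/\opt)$.

Suppose $G'$ passes the deterministic checks and has an $st$-path of length
less than $1$. The checked arcs exhaust the degrees of the nodes, the
indegrees of the left vertices, and the outdegrees of the right vertices.
So every arc of $G'$ not incident with a node goes from left to right. The
short path avoids the $A$-sets and $B$-sets, which consist of sources and
sinks. It uses no blocker and not the arc $s\to t$. Since $G'$ is simple,
the path therefore follows an $st$-path of the network, using a new arc
from $X_\alpha$ to $Y_\alpha$ for each network arc $\alpha$ on it. These
network arcs carry at least $\opt$ different labels.

Fix one of them, $\alpha$, with label $\xi$. Cut the order between
$X_\alpha$ and $Y_\alpha$. Let $L^-,R^-$ be the left and right vertices
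before the cut, and $L^+,R^+$ those after it. Writing $e(\cdot,\cdot)$ for
the number of arcs from one set to another, both $G$ and $G'$ satisfy
\[
e(L^+,R^-)-e(L^-,R^+)
=\sum_{v\in L^+}\operatorname{outdeg}(v)
-\sum_{v\in R^+}\operatorname{indeg}(v).
\]
The right side is the same in the two graphs. In $G$, all arcs from $L^+$
to $R^-$ are present. Hence $e(L^-,R^+)$ is no larger in $G'$ than in $G$.
As $G'$ has a new arc from $L^-$ to $R^+$, it lacks an old one. Each old
arc from $L^-$ to $R^+$ is a blocker or lies in the pool of $\xi$. The
blockers were checked, so $G'$ lacks an arc of this pool.

Thus at least $\opt$ pools have changed. The competitor misses all of them
with probability at most $e^{-3}<0.1$, and is correct.

\emph{Lower bound on $\tau$.}
Shift an optimal satisfying set by a uniformly random element of
$\mathbb Z_K$. Each label lies in the shifted set with probability
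$\opt/K$. For every label $\xi$ in that set, choose a uniform pool arc
$a_0\to b_k$. Independently and uniformly, for $1\le i\le k$, choose
\[
b_{i-1}\in B_{\xi,i-1},\qquad u_i\in X_{\alpha_i},\qquad
v_i\in Y_{\alpha_i},\qquad a_i\in A_{\xi,i}.
\]
Delete $a_0\to b_k$, and delete $u_i\to b_{i-1}$ and $a_i\to v_i$ for
$1\le i\le k$. Insert $a_i\to b_i$ for $0\le i\le k$ and $u_i\to v_i$ for
$1\le i\le k$, all with weight $1/(4N)$.

The deleted arcs are present in $G$, the inserted arcs are absent from it,
and all indegrees and outdegrees are preserved. The shifted set satisfies
$\varphi^*$, so the resulting graph $G'$ has an $st$-path of length at most
$3N/(4N)<1$. Hence $G'$ is a shortening.

Given that its label is selected, each deleted arc is uniform in a set of
$N^4$ arcs, and these sets are disjoint. So each arc of $G$ lies in $D(G')$
with probability at most $\opt/(KN^4)$. Taking expectations in
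Lemma~\ref{lem:coupling}, every correct algorithm $\mathcal A$ satisfies
\[
\frac45\le\mathbb E\bigl[p_{\mathcal A}(D(G'))\bigr]
\le\frac{\opt}{KN^4}\,T_{\mathcal A}.
\]
Therefore $\tau\ge\frac45N^4K/\opt$.
\end{proof}

\end{document}
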